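\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\code}{\mathit{code}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\buf}[1]{\mathsf{#1}}

\begin{document}

\title{The Cost of Arc Consistency\\ for Difference Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Layered Fixed Point Logic computes arc consistency in time $\Oh(ed^2)$ for $e$ constraints over domains of size $d$. Its authors illustrate this with a constraint that allows two values for the difference of two variables. We determine, up to logarithmic factors, how far the bound can be improved for such constraints. Time $\Oh(ed)$ suffices, and every deterministic RAM with logarithmic word size needs time $ed/\log^{\Oh(1)}(ed)$, provided that $e$ and $d$ both exceed a fixed power of $\log(ed)$. The lower bound uses no complexity assumption and already holds for constraints $|Y-X|=a$ over interval domains. When constraints may list more differences, written in binary, deciding whether arc consistency empties a domain is EXPTIME-complete for four variables, although such networks can be solved in polynomial time.
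\end{abstract}

\section{Introduction}

Layered Fixed Point Logic (LFP) was introduced by Filipiuk, Nielson and Nielson \cite{fnn} as a specification language with both inductive and co-inductive layers. A layer of size $N$ and quantifier nesting depth $k$ can be solved over a universe $\mathcal U$ in time $\Oh(N|\mathcal U|^k)$. Several classical running times are instances of this one bound.

Arc consistency \cite{mackworth} is one of them. It deletes values that have no partner in some constraint until no such value is left. For $e$ binary constraints and domains of size $d$ the LFP specification takes time $\Oh(ed^2)$. This is optimal when the constraints are arbitrary tables \cite{mohr}, because the tables have to be read. That argument says nothing about constraints with a short description.

Difference constraints $Y-X\in C$ are a basic family of this kind, familiar from temporal reasoning \cite{dmp}. The example in \cite[Section 5]{fnn} is such a constraint: a process lasts three or four time units. A network of constraints with two allowed differences is described by $\Oh(e)$ numbers, however large $d$ is. If every $C$ is an interval, then arc consistency empties a domain exactly when there is no solution, and shortest paths decide this without enumerating any domain \cite{dmp}. One might hope for a similar shortcut when $C$ is an arbitrary pair.

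We show that there is none. With two differences per constraint, the bound $\Oh(ed^2)$ is easily lowered to $\Oh(ed)$. Our main result is that no deterministic word RAM algorithm saves more than a further polylogarithmic factor, as long as $e$ and $d$ are both at least a fixed power of $\log(ed)$. For $e=d$ this is an unconditional, nearly quadratic lower bound in the input size. Our second result concerns four variables and longer lists of differences. There, arc consistency is EXPTIME-complete while satisfiability is in P, so the usual preprocessing step is provably harder than the problem it is meant to simplify. Three variables do not suffice for this completeness result unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.

The closest earlier bounds restrict the algorithm or leave the exponent open. Berkholz and Verbitsky \cite{bv} proved tight bounds for arc consistency on graphs, for algorithms based on propagation. Bordeaux et al.\ \cite{bknv} showed that computing the fixed point of bound propagation for linear constraints is NP-complete. Diagonalization gives bounds of the form $n^{\Omega(k)}$ for pebble games \cite{aik}, for $k$-consistency \cite{berkholz} and for Weisfeiler--Leman equivalence \cite{wl}, in each case for large $k$. Countdown games \cite{jsl} and one-dimensional robot games \cite{ar} are EXPTIME-complete; their moves are directed, whereas a constraint always propagates both ways. We know of no earlier bound for difference constraints that is nearly tight and applies to all deterministic algorithms.

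The proof borrows two ideas. Kasif \cite{kasif} encoded Horn derivations as deletions to show that arc consistency is P-complete. Heath, Kolesnikov and Ostrovsky \cite{hko} and Heath \cite{heath} showed that circuits with cycles simulate a RAM with polylogarithmic overhead, using read-once memory and a permutation network that routes requests as they arrive. We follow their plan. We need the entire circuit to consist of the rotations of polylogarithmically many clauses, so we give a full construction in that form.

Section \ref{sec:syntax} fixes the problems and the machine model. Section \ref{sec:optimal} proves a lower bound for a small fragment of LFP. Sections \ref{sec:two} and \ref{sec:four} transfer it to two-valued constraints and to four variables, and Section \ref{sec:conclusions} sums up. All proofs are in the appendices.

\section{Syntax and Semantics}
\label{sec:syntax}

We write $[a,b]$ for an interval of integers and take logarithms to base two.

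\begin{definition}
A \emph{network} with \emph{horizon} $d$ consists of variables $X$, each with an interval domain $I_X\subseteq[0,d-1]$, and constraints $Y-X\in C$. Here $X$ and $Y$ are distinct and $C$ is a non-empty list of integers of absolute value below $d$. Every variable occurs in a constraint, and each pair of variables has at most one. The \emph{size} of the network is the total length of the lists.

A network is \emph{two-valued} if every list has at most two entries. It is a \emph{distance network} if every constraint has the form $|Y-X|=a$.
\end{definition}

Distance networks are two-valued. Values $x$ of $X$ and $y$ of $Y$ \emph{support} each other in the constraint $Y-X\in C$ if $y-x\in C$.

\begin{definition}
A family of sets $D_X\subseteq I_X$ is \emph{arc consistent} if, in every constraint $Y-X\in C$, each member of $D_X$ has a support in $D_Y$ and each member of $D_Y$ has a support in $D_X$. A network \emph{survives} if it has an arc consistent family of non-empty sets.
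\end{definition}

Arc consistent families are closed under union, so there is a greatest one. Any algorithm that computes it also decides survival. We prove our lower bounds for the decision problem, so they do not depend on the size of the output.

\begin{example}
The scheduling example of \cite{fnn} has $I_X=[0,4]$, $I_Y=[0,6]$ and $Y-X\in\{3,4\}$. It is two-valued and survives with $D_X=[0,3]$ and $D_Y=[3,6]$.
\end{example}

We only need single layers of LFP. A \emph{define} layer is a conjunction of universally quantified implications $\mathit{cond}\Rightarrow R(\vec u)$ and denotes the least relations satisfying them. A \emph{constrain} layer has implications $R(\vec u)\Rightarrow\mathit{cond}$ and denotes the greatest such relations. Function symbols may occur in $\vec u$ only. By \cite[Proposition 2]{fnn}, a layer of size $N$ and nesting depth $k$ is solved in time $\Oh(N|\mathcal U|^k)$ plus the size of its input relations.

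\begin{definition}
A \emph{ring program} with \emph{modulus} $T$ is a define layer over the universe $\Z_T$, with unary predicates and clauses of the forms
\[
g(0),\qquad \forall t: g(t)\Rightarrow h(t+a),\qquad \forall t: g(t)\wedge g'(t)\Rightarrow h(t),
\]
where $0\le a<T$. It is given by $T$ and its list of clauses, and its \emph{size} is the number of clauses. It \emph{accepts} if $\goal(t)$ is derived for some $t$, where $\goal$ is a designated predicate.
\end{definition}

We omit the quantifier $\forall t$ from now on.

A \emph{RAM} is a finite deterministic program with a fixed number of registers and $2^w$ memory cells, each of $w$ bits. It has unit-cost loads, stores, conditional jumps, comparisons, shifts, bitwise operations and the four arithmetic operations. An \emph{algorithm} is a RAM together with an integer constant $\kappa\geq1$. On an input of size $N$ and horizon or modulus $d$, it runs with word size $\kappa\lceil\log(2Nd)\rceil$, and each input number occupies $\Oh(1)$ words. A RAM can simulate shorter words with constant overhead, and we use this when one algorithm calls another.

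\section{Optimal Solving Time}
\label{sec:optimal}

A ring program of size $N$ and modulus $T$ has nesting depth one, so it is solved in time $\Oh(NT)$. This section shows that the product is essentially unavoidable.

\paragraph{Simulation.}
A very short ring program can carry out a computation that is almost as long as its modulus.

\begin{lemma}\label{lem:sim}
There is a constant $c_0$ with the following property. Let $M$ be a RAM, started with word size $w$, given register contents and zero memory, and let $2\le\ell\le w$. From these data a Turing machine can compute, in at most $(|M|+w)^{c_0}$ steps, a ring program $\Pi$ with modulus $2^\ell$. If $M$ halts within $2^\ell/(8w)$ steps, then $\Pi$ accepts if and only if $M$ accepts.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:sim}.\qed
\end{proof}

Position $t$ of the ring holds the state of the machine at time $t$. Each step consults at most one earlier state, and no state is consulted twice in this way. The requests can therefore be routed around the ring without collisions, using only shifts by powers of two.

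Any part of the modulus can then be exchanged for clauses.

\begin{lemma}\label{lem:trade}
A ring program of size $S$ and modulus $UT$ can be transformed in time $\Oh(US)$ into one of size at most $U(S+1)$ and modulus $T$, preserving acceptance.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:trade}.\qed
\end{proof}

\paragraph{Complexity.}
The two lemmas lose only polylogarithmic factors. A solver that beat the product $NT$ by more than that could predict its own answer and then contradict it, as in the time hierarchy theorem for RAMs \cite{cr}.

\begin{proposition}\label{prop:ring}
There is a constant $c_1$ such that the following holds for every algorithm deciding acceptance of ring programs. Let $T$ be a power of two, let $NT$ be sufficiently large, and assume $\min(N,T)\ge\log^{c_1}(NT)$. Then the algorithm takes at least $NT/\log^{c_1}(NT)$ steps on some ring program of size at most $N$ and modulus $T$.
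\end{proposition}
\begin{proof}
Given in Appendix \ref{app:ring}.\qed
\end{proof}

Here and below, the threshold for ``sufficiently large'' may depend on the algorithm. The exponent of the logarithm does not.

\section{Application to Two-Valued Constraints}
\label{sec:two}

\paragraph{The upper bound.}
The specification of arc consistency in \cite{fnn} finds a support by an existential quantifier and so has nesting depth two. For difference constraints a disjunction can replace that quantifier. Take the universe $\Z_{2d}$, and let $(X,Y,C)$ range over the constraints $Y-X\in C$ and their reversals. The layer is
\[
\mathit{constrain}\left(
\begin{array}{l}
\bigwedge_X\ \forall x: D_X(x)\Rightarrow I_X(x)\ \wedge\\[2pt]
\bigwedge_{(X,Y,C)}\ \forall x: D_X(x)\Rightarrow\bigvee_{a\in C}S_{Y,a}(x)\ \wedge\\[2pt]
\bigwedge_{(X,Y,C)}\bigwedge_{a\in C}\ \forall y: S_{Y,a}(y-a)\Rightarrow D_Y(y)
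\end{array}\right).
\]

\begin{proposition}\label{prop:upper}
The greatest arc consistent family of a network of size $N$ and horizon $d$ can be computed in time $\Oh(Nd)$. For two-valued networks with $e$ constraints this is $\Oh(ed)$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:upper}.\qed
\end{proof}

This bound is not new: it also follows by running AC-4 \cite{mohr} on the at most $Nd$ allowed pairs.

\paragraph{The lower bound.}
Conversely, distance networks can evaluate ring programs with constant overhead in both parameters.

\begin{lemma}\label{lem:two}
From a ring program of size $N$ and modulus $T\ge2$ one can construct, in time $\Oh(N)$, a distance network with $\Oh(N)$ constraints and horizon $30T$ that survives if and only if the program does not accept.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:two}.\qed
\end{proof}

The difficulty is to make a constraint propagate in one direction only. We give each position $t$ three values. The value $3t$ is deleted when an atom is derived, the value $3t+1$ is a spare that stays, and the value $3t+2$ is always deleted. On such domains $Y-X\in\{0,1\}$ carries deletions from $X$ to $Y$. It carries none back, since the spare value of $Y$ supports both values of $X$.

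\begin{proposition}\label{prop:two}
There is a constant $c$ such that the following holds for every algorithm deciding survival of distance networks. Let $ed$ be sufficiently large and assume $\min(e,d)\ge\log^c(ed)$. Then the algorithm takes at least
\[
\frac{ed}{\log^c(ed)}
\]
steps on some distance network with at most $e$ constraints and horizon at most $d$.
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:bounds}.\qed
\end{proof}

Thus Proposition \ref{prop:upper} is optimal up to logarithmic factors for every polynomial relation between $e$ and $d$. It remains so when $d$ is exponential in a small power of $e$.

The hard networks can be read as scheduling problems. Translate the $i$th variable by $id$ and orient each constraint towards its later variable. The domain sizes do not change, all differences become positive, and each constraint describes a process with at most two possible durations.

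\section{Application to Four Variables}
\label{sec:four}

With longer lists, the predicates of a ring program can be encoded in the values of a fixed set of variables. Control states are moved into a counter in a similar spirit in \cite{ar}.

\begin{lemma}\label{lem:four}
From a ring program of size $N$ and modulus $T$ one can construct, in time $\Oh(N)$, a network with four variables, size $\Oh(N)$ and horizon $\Oh(N^4T)$ that survives if and only if the program does not accept.
\end{lemma}
\begin{proof}
Given in Appendix \ref{app:four}.\qed
\end{proof}

One variable holds the atoms that have not been derived. A second reads them, and the other two each apply one rule per predicate.

\begin{proposition}\label{prop:four}
There is a constant $c$ such that the following holds for every algorithm deciding survival of networks with four variables. For all sufficiently large $d$, it takes at least $d/\log^c d$ steps on some such network of size at most $\log^c d$ and horizon at most $d$.
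\end{proposition}
\begin{proof}
Given in Appendix \ref{app:bounds}.\qed
\end{proof}

This again matches Proposition \ref{prop:upper} up to logarithmic factors. In terms of complexity classes we obtain the following.

\begin{proposition}\label{prop:classes}
Let all numbers be written in binary.
\begin{enumerate}
\item[(a)] Survival is EXPTIME-complete for distance networks, and also for networks with four variables.
\item[(b)] Satisfiability of networks with at most four variables is in P.
\item[(c)] Survival of networks with at most three variables is in PSPACE.
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Appendix \ref{app:classes}.\qed
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For the two-valued difference constraints used as an example in \cite{fnn}, the bound $\Oh(ed^2)$ can be improved by a factor of $d$, within LFP itself. When $e$ and $d$ both exceed a fixed power of $\log(ed)$, no deterministic word RAM algorithm gains more than a further polylogarithmic factor. With longer lists of differences, four variables already make arc consistency EXPTIME-complete.

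The proofs rest on diagonalization and do not cover randomized or non-uniform algorithms. We have not optimized the exponents of the logarithms. We also do not claim that $\Oh(Nd)$ is optimal for networks with few constraints and lists of length polynomial in $d$.

\appendix

\section{Proof of Lemma \ref{lem:sim}}
\label{app:sim}

Put $n=2^\ell$. We first express the run of $M$ as a recurrence in which no earlier state is looked up twice. We then evaluate the recurrence by rules on the ring, and finally turn the rules into clauses. Throughout, ``polynomial'' means bounded by a fixed power of $|M|+w$.

\paragraph{The recurrence.}
We store the memory in the manner of a zipper \cite{huet}. Place the cells at the leaves of a complete binary tree of depth $w$, and start a head at the root. A \emph{step} either moves the head across an edge, or leaves it in place and updates the registers and the cell under the head. A load or store takes $w$ moves down, one stationary step and $w$ moves up. Any other instruction takes one stationary step. After $M$ halts, all steps are stationary and change nothing. Steps are numbered from $0$.

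The \emph{record} of a node lists, for each incident edge, the number of the last step that crossed it, or $\bot$ if there is none. The record of a leaf also contains its memory word. For $t<n/2$, the \emph{state} $s_t$ before step $t$ consists of the registers, the program counter, the progress of the current instruction, the position of the head, and the record of the node under the head. For $n/2\le p<n$, let $s_p$ be the all-zero word.

If step $t$ crosses an edge that was last crossed at step $t'$, put $a_t=t'$. In all other cases put $a_t=n/2+t$. The address $a_t$ is determined by $t$ and $s_t$. An address $t'<n/2$ is used only at the next crossing of the edge crossed at step $t'$. Hence
\begin{equation}\label{eq:once}
a_0,\dots,a_{n/2-1}\text{ are distinct, and for each $t$ either $a_t<t$ or $a_t\ge n/2$.}
\end{equation}

The state $s_{t+1}$ is determined by $t$, $s_t$ and $s_{a_t}$. This is clear for a stationary step, so suppose that step $t$ moves the head to a node $v$. If the edge was last crossed at step $t'$, then that step left $v$. Since the graph is a tree, $v$ has not been visited since. Its record is therefore the one in $s_{t'}$, except that the entry for this edge becomes $t$. If the edge has never been crossed, then $v$ has never been visited, and its record is blank except for that entry.

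Both $(t,s_t)\mapsto a_t$ and $(t,s_t,s_{a_t})\mapsto s_{t+1}$ have Boolean circuits that can be constructed in polynomial time. An instruction takes at most $3w$ steps. So if $M$ halts within $n/(8w)$ instructions, it accepts if and only if some $s_t$ with $t<n/2$ is accepting.

\paragraph{The routes.}
Call each $t<n/2$ a \emph{request} for the address $a_t$. For $0\le j\le\ell$, a \emph{$j$-block} is a set of all the $2^{\ell-j}$ positions with given $j$ leading bits. If $B$ is the $j$-block containing $a_t$, put
\[
\sigma_j(t)=\min B+|\{t'<t: a_{t'}\in B\}|.
\]
By (\ref{eq:once}), $\sigma_j(t)\in B$ and $\sigma_j$ is injective. Moreover $\sigma_0(t)=t$ and $\sigma_\ell(t)=a_t$.

For $j<\ell$, let $\beta_j(t)\in\{0,1\}$ indicate which half of $B$ contains $a_t$. For $0\le i\le\ell$, let $\pi_{j,i}(t)$ be the position that takes its $i$ lowest bits from $\sigma_{j+1}(t)$ and its other bits from $\sigma_j(t)$. Then
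\[
\pi_{j,0}=\sigma_j,\qquad \pi_{j,\ell}=\sigma_{j+1},\qquad \pi_{j,i+1}(t)-\pi_{j,i}(t)\in\{0,2^i,-2^i\}.
\]
The usual packing argument for butterflies \cite{leighton} gives
\begin{equation}\label{eq:disjoint}
t<t'\text{ and }\beta_j(t)=\beta_j(t')\quad\Longrightarrow\quad\pi_{j,i}(t)\ne\pi_{j,i}(t').
\end{equation}
To see this, suppose that the two positions are equal. The position $\pi_{j,i}(t)$ lies in the $j$-block of $a_t$, because $\sigma_j(t)$ and $\sigma_{j+1}(t)$ both do. So $a_t$ and $a_{t'}$ share a $j$-block, and by hypothesis they share a $(j+1)$-block. Counting the requests in $[t,t'-1]$ for these two blocks gives
\[
0<\sigma_{j+1}(t')-\sigma_{j+1}(t)\le\sigma_j(t')-\sigma_j(t).
\]
Equality of the low bits makes the first difference a multiple of $2^i$. Equality of the other bits makes the second difference smaller than $2^i$. This is a contradiction.

\paragraph{The rules.}
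We use \emph{buffers}, each with a fixed polynomial number of bits and with one copy at every position of $\Z_n$. A \emph{rule} has the form
\[
\buf Z[p+a]\leftarrow f(p,\buf X[p],\buf Y[p]),
\]
with a fixed shift $a$, at most two argument buffers and a partial function $f$. It applies at every $p$ where its arguments are filled and $f$ is defined. All buffers are initially empty.

Let $h_j(t)=(a_t,\sigma_0(t),\dots,\sigma_j(t))$ and $r(t)=(h_\ell(t),s_{a_t})$. The intended contents are as follows, where $t$ ranges over the requests and $\beta=\beta_j(t)$:
\[
\begin{array}{ll}
\buf{St}[p]=s_p, & \buf{Cnt}_j[p]=(k_0,k_1),\\[2pt]
\buf{Req}_j[\sigma_j(t)]=h_j(t),\qquad & \buf{Fwd}_{j,\beta,i}[\pi_{j,i}(t)]=h_{j+1}(t),\\[2pt]
\buf{Ans}_j[\sigma_j(t)]=r(t), & \buf{Bwd}_{j,\beta,i}[\pi_{j,i}(t)]=r(t).
\end{array}
\]
Here $k_b$ counts the requests $t$ with $\beta_j(t)=b$ for which $\sigma_j(t)$ precedes $p$ in the $j$-block of $p$. In addition, $\buf{Acc}[t]=1$ if $t<n/2$ and $s_t$ is accepting. All other copies are intended to stay empty. By (\ref{eq:disjoint}) and the injectivity of $\sigma_j$, no copy has two intended contents.

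The rules are the following, for all $i,j<\ell$ and $\beta\in\{0,1\}$.
\begin{enumerate}
\item Fill $\buf{St}[0]$ with $s_0$, and fill $\buf{St}[p]$ with zero if $p\ge n/2$.
\item If $p<n/2$, compute $\buf{Req}_0[p]=(a_p,p)$ from $\buf{St}[p]$. If that state is accepting, also fill $\buf{Acc}[p]$ with $1$.
\item If $p$ is first in its $j$-block, fill $\buf{Cnt}_j[p]$ with $(0,0)$. If $p$ is not last in its $j$-block, compute $\buf{Cnt}_j[p+1]$ from $\buf{Cnt}_j[p]$ and $\buf{Req}_j[p]$ by incrementing the count for the half that contains the requested address.
\item If the address in $\buf{Req}_j[p]$ lies in half $\beta$ of its $j$-block, fill $\buf{Fwd}_{j,\beta,0}[p]$ with $\buf{Req}_j[p]$ extended by one entry. That entry is the first position of this half plus the count $k_\beta$ in $\buf{Cnt}_j[p]$.
\item Copy $\buf{Fwd}_{j,\beta,i}[p]$ to $\buf{Fwd}_{j,\beta,i+1}[p+\delta]$, where $\delta=\pi_{j,i+1}-\pi_{j,i}$ is computed from the word being copied. This is one rule for each $\delta\in\{0,2^i,-2^i\}$. Copy $\buf{Fwd}_{j,\beta,\ell}[p]$ to $\buf{Req}_{j+1}[p]$.
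\item Fill $\buf{Ans}_\ell[p]$ with the pair $(\buf{Req}_\ell[p],\buf{St}[p])$.
\item Copy $\buf{Ans}_{j+1}[p]$ to $\buf{Bwd}_{j,\beta,\ell}[p]$ if its address lies in half $\beta$ of its $j$-block. Copy $\buf{Bwd}_{j,\beta,i+1}[p]$ to $\buf{Bwd}_{j,\beta,i}[p-\delta]$, with $\delta$ as in rule 5. Copy $\buf{Bwd}_{j,\beta,0}[p]$ to $\buf{Ans}_j[p]$.
\item If $p<n/2-1$, compute $\buf{St}[p+1]$ from $\buf{St}[p]$ and $\buf{Ans}_0[p]$ by the recurrence.
\end{enumerate}

Each rule, applied to intended contents, produces an intended content. Hence only intended contents are ever produced, and no copy receives two different words.

Conversely, every $\buf{St}[t]$ with $t<n/2$ is filled. Assume inductively that $\buf{St}[0],\dots,\buf{St}[t]$ are filled, as are all $\buf{Req}_j[\sigma_j(t')]$ with $t'<t$. Rule 2 fills $\buf{Req}_0[t]$. The positions preceding $\sigma_j(t)$ in its $j$-block all belong to earlier requests, so rule 3 fills $\buf{Cnt}_j[\sigma_j(t)]$. Rules 4 and 5 therefore carry request $t$ through all levels to the position $a_t$. By (\ref{eq:once}), $\buf{St}[a_t]$ is filled. Rules 6 and 7 return the answer to position $t$, and rule 8 fills $\buf{St}[t+1]$ if $t+1<n/2$.

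Thus some copy of $\buf{Acc}$ is filled if and only if some $s_t$ with $t<n/2$ is accepting.

\paragraph{The clauses.}
We first define the bits of the position. For $j<\ell$, take the clauses
\[
b_{j,0}(0),\qquad b_{j,0}(t)\Rightarrow b_{j,0}(t+2^{j+1}),
\]
and, for $i<j$,
\[
b_{j,i}(t)\Rightarrow b_{j,i+1}(t),\qquad b_{j,i}(t)\Rightarrow b_{j,i+1}(t+2^i),
\]
with shifts reduced modulo $n$. Then $b_{j,j}$ holds exactly where the bit of weight $2^j$ is $0$. A copy shifted by $2^j$ holds exactly where that bit is $1$.

There are $\Oh(\ell^2)$ rules. Represent the function of each by a polynomial-size circuit of binary gates, with an extra output $\mathit{ok}$ that says whether the function is defined. By adding redundant gates, ensure that $\mathit{ok}$ is reachable from some bit of each argument buffer. Constants can be computed from a position bit.

For every buffer bit and every gate $\gamma$, introduce predicates $[\gamma=0]$ and $[\gamma=1]$. For position bits use the predicates just defined. A gate $\gamma=\gamma'\circ\gamma''$ gives the four clauses
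\[
[\gamma'=b'](t)\wedge[\gamma''=b''](t)\Rightarrow[\gamma=b'\circ b''](t).
\]
Suppose that an output gate $\gamma$ supplies the bit $z$ of the target buffer, in a rule with shift $a$. For each $b\in\{0,1\}$, take a fresh predicate $q$ and the clauses
\[
[\gamma=b](t)\wedge[\mathit{ok}=1](t)\Rightarrow q(t),\qquad q(t)\Rightarrow[z=b](t+a).
\]
Let $\goal$ be the predicate saying that the single bit of $\buf{Acc}$ is $1$.

By induction on rule applications, the program derives all bits of all filled copies. For the converse, interpret the buffer predicates by the contents of the filled copies, which are unique. Make $[\gamma=b](t)$ true for a gate $\gamma$ if all buffers from which $\gamma$ is reachable are filled at $t$ and $\gamma$ evaluates to $b$ there. Interpret each $q$ by its premise. Together with the position predicates this satisfies all clauses, so no other buffer bit is derived.

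The program therefore accepts exactly when some copy of $\buf{Acc}$ is filled. Every part of it was constructed in polynomial time.\qed

\section{Proof of Lemma \ref{lem:trade}}
\label{app:trade}

Replace each predicate $g$ by $g_0,\dots,g_{U-1}$, where $g_u(t)$ stands for $g(Ut+u)$. A fact $g(0)$ becomes $g_0(0)$, and a conjunctive clause is copied for each $u$. A clause $g(t)\Rightarrow h(t+a)$ becomes the $U$ clauses $g_u(t)\Rightarrow h_{u'}(t+q)$, where $u+a=Uq+u'$ with $0\le u'<U$, and $q$ is reduced modulo $T$. The ground clauses of the two programs are the same up to renaming. Finally add $\goal_u(t)\Rightarrow\goal(t)$ for each $u$.\qed

\section{Proof of Proposition \ref{prop:ring}}
\label{app:ring}

We may take $c_0$ to be an integer. Put $c_1=c_0+3$, and let $B$ be an algorithm for acceptance with word-size constant $\kappa$. Write $L=\log(NT)$ and $\lambda=\lceil\log(2NT)\rceil$.

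Define a RAM $D$ that receives $z,N,T$ in its registers and runs with word size $w=(\kappa+2)\lambda$. It proceeds as follows.
\begin{enumerate}
\item Compute the largest power of two $U\le N/\lambda^{c_0+1}$.
\item Apply Lemma \ref{lem:sim} to the RAM with code $z$, with word size $w$, register contents $z,N,T$ and $\ell=\log(UT)$.
\item Apply Lemma \ref{lem:trade} to obtain a ring program $\Pi$ with modulus $T$.
\item Run $B$ on $\Pi$ in a separate part of memory, and return the opposite answer.
\end{enumerate}
The program $D$ depends only on $B$. Let $z$ be its code, and let $N,T$ satisfy the hypotheses of the proposition.

For large $NT$, the number $z$ fits in a word, $U$ exists, and $2\le\ell\le w$. Also $(|D|+w)^{c_0}+1\le\lambda^{c_0+1}\le N$. Hence $\Pi$ has size at most $N$, and the first three stages take $\Oh(N)$ steps.

Suppose that $B$ takes fewer than $NT/L^{c_1}$ steps on $\Pi$. Since $T\ge L^{c_1}$, we have $N\le NT/L^{c_1}$, so $D$ halts within $\Oh(NT/L^{c_0+3})$ steps. On the other hand,
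\[
\frac{2^\ell}{8w}=\frac{UT}{8w}=\Omega\!\left(\frac{NT}{L^{c_0+2}}\right).
\]
The implicit constants depend only on $B$. For large $NT$ the time condition of Lemma \ref{lem:sim} is therefore met, so $\Pi$ accepts if and only if $D$ accepts. This contradicts stage 4.\qed

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

In any model of the layer, $D_X\subseteq I_X$, and $S_{Y,a}(x)$ implies $D_Y(x+a \bmod 2d)$. For $0\le x<d$ and $|a|<d$, the residue $x+a\bmod 2d$ lies in $[0,d-1]$ only if it equals the integer $x+a$. So the sets $D_X$ form an arc consistent family. Conversely, every arc consistent family extends to a model by putting $S_{Y,a}=D_Y-a \bmod 2d$.

The greatest model thus gives the greatest family. The layer has size $\Oh(N)$ and nesting depth one, and the relations $I_X$ have total size $\Oh(Nd)$. The bound follows from \cite[Proposition 2]{fnn}. Arrays can replace the hash tables assumed there, since all predicates are unary.\qed

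\section{Proof of Lemma \ref{lem:two}}
\label{app:two}

Add the clause $\goal(t)\Rightarrow\goal(t+1)$, so that $\goal$ is derived everywhere or nowhere. We first build a two-valued network with horizon $3T$, temporarily allowing several constraints on a pair of variables. Domains are $[0,3T-1]$ unless stated otherwise. Write $\val tr=3t+r$ for $0\le t<T$ and $0\le r\le2$.

The \emph{rotation by $a$} from $X$ to $Y$ is the constraint $Y-X\in\{3a,3a-3T\}$, where the second entry is omitted if $a=0$. It says that $Y=X+3a \bmod 3T$. The \emph{diode} from $X$ to $Y$ is the constraint $Y-X\in\{0,1\}$.

\paragraph{The network.}
Take a variable $V$ with domain $[0,3T-3]$ and a variable $V'$. Join them by $V'-V\in\{0\}$ and by the rotation by $1$ from $V$ to $V'$. To \emph{mask} a variable $X$ is to add the constraint $X-V\in\{0,1\}$. Each predicate $g$ gets a masked variable $X_g$. The clauses are translated as follows, with fresh variables for each clause.
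\begin{itemize}
\item For $g(0)$, restrict the domain of $X_g$ to $[1,3T-1]$.
\item For $g(t)\Rightarrow h(t+a)$, take a variable $Z$, the rotation by $a$ from $X_g$ to $Z$, and the diode from $Z$ to $X_h$.
\item For $g(t)\wedge g'(t)\Rightarrow h(t)$, take masked variables $Y,Z$, an unmasked variable $W$, the diode from $Z$ to $X_h$, and
\[
\begin{array}{ll}
Y-X_{g'}\in\{-1,1\},\qquad & W-X_g\in\{0,1\},\\
W-Y\in\{0,1\}, & W-Z\in\{0,2\}.
\end{array}
\]
\end{itemize}
Finally, take a variable $G$ with $G-X_{\goal}\in\{0\}$ and $G-X_{\goal}\in\{-1,1\}$.

\paragraph{If the program accepts.}
Let $D$ be an arc consistent family. The set $D_V=D_{V'}$ is closed under adding $3$ modulo $3T$ and omits $3T-2$ and $3T-1$. It therefore contains only multiples of $3$. So no value $\val t2$ is retained by a masked variable, or by a rotation of one. For a diode from such a variable $X$ to $Y$, it follows that $\val t0\in D_Y$ implies $\val t0\in D_X$.

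We claim that the atoms $g(t)$ with $\val t0\notin D_{X_g}$ satisfy all clauses. Facts hold by the choice of domains. Shift clauses hold by the property of diodes. For a conjunctive clause, suppose $\val t0\in D_{X_h}$. Then $\val t0\in D_Z$, so $D_W$ contains $\val t0$ or $\val t2$. In the first case $\val t0\in D_{X_g}$. In the second case $\val t1\in D_Y$, and hence $\val t0\in D_{X_{g'}}$. This proves the claim.

Since $\goal$ is derived everywhere, $D_G=D_{X_{\goal}}$ contains only values $\val t1$. No two of these differ by $1$, so the set is empty.

\paragraph{If the program does not accept.}
Let $B_g$ be the set of positions where $g$ is derived, so $B_{\goal}=\emptyset$. For $B\subseteq\Z_T$, put
\[
\code(B)=\{\val t0: t\notin B\}\cup\{\val t1: t\in\Z_T\}.
\]
If $B\subseteq B'$, then $\code(B)$ and $\code(B')$ are arc consistent across a diode from the first to the second. Indeed, both source values at $t$ are supported by $\val t1$, and every target value is supported by the equal source value.

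Let $D_V=D_{V'}$ consist of all multiples of $3$. A mask is then arc consistent for every set that omits all $\val t2$ and contains $\val t0$ or $\val t1$ for each $t$. Put $D_{X_g}=\code(B_g)$ and $D_G=\code(\emptyset)$. These sets respect the domains, the masks and the two constraints on $G$.

For a shift clause put $D_Z=\code(B_g+a)$, and note that $B_g+a\subseteq B_h$. For a conjunctive clause put
\begin{align*}
D_Y&=\{\val t0: t\in\Z_T\}\cup\{\val t1: t\notin B_{g'}\},\\
D_W&=\code(B_g)\cup\{\val t2: t\notin B_{g'}\},\\
D_Z&=\code(B_g\cap B_{g'}).
\end{align*}
The diode to $X_h$ is arc consistent because $B_g\cap B_{g'}\subseteq B_h$. For the other four constraints, supports exist at the same $t$, and we name values by their residues.
\begin{itemize}
\item Between $Y$ and $X_{g'}$, residue $0$ on either side is matched with residue $1$ on the other.
\item Between $W$ and $X_g$, residue $1$ of $W$ supports both values of $X_g$. Residue $1$ of $X_g$ supports residues $1,2$ of $W$, and residue $0$ supports residue $0$.
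\item Between $W$ and $Y$, residue $1$ of $W$ supports both values of $Y$. Residue $0$ of $Y$ supports residues $0,1$ of $W$, and residue $1$ of $Y$ supports residue $2$.
\item Between $W$ and $Z$, the residues $1$ support each other. Residue $0$ of $Z$ is matched with residues $0,2$ of $W$, and it is present exactly when one of them is.
\end{itemize}
All sets are non-empty, so the network survives.

\paragraph{Distance constraints.}
Double all differences and replace each domain $[x,y]$ by $[2x,2y+1]$. This preserves survival: in one direction replace each value $v$ by $2v$, and in the other by $\lfloor v/2\rfloor$. The horizon is now $d'=6T$.

Replace each constraint $Y-X\in\{a,b\}$, where $a\le b$ are even, by
\[
|Z_1-X|=3d',\qquad |Z_2-Z_1|=\frac{b-a}2,\qquad |Z_2-Y|=3d'-\frac{a+b}2,
\]
with fresh variables $Z_1,Z_2$ of domain $[2d',5d'-1]$. Their values exceed those of $X$ and $Y$. The outer constraints therefore say exactly that $Z_1=X+3d'$ and $Z_2=Y+3d'-(a+b)/2$, and these translates always lie in the new domains. The middle constraint is then the original one, so survival is preserved. No pair of variables now has two constraints, the horizon is $30T$, and there are $\Oh(N)$ constraints, each produced in constant time.\qed

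\section{Proof of Lemma \ref{lem:four}}
\label{app:four}

\paragraph{A normal form.}
Add a predicate $g_0$ with the fact $g_0(0)$, and replace every other fact $g(0)$ by $g_0(t)\Rightarrow g(t)$. Add $\goal(t)\Rightarrow\goal(t+1)$, and add $\goal(t)\Rightarrow g(t)$ for every $g$. While a predicate $g$ heads more than two implications, redirect two of them to a fresh predicate $g'$ and add $g'(t)\Rightarrow g(t)$. Duplicate the implication of any predicate that heads only one.

Number the predicates $g_0,\dots,g_{m-2}$ so that $g_{m-2}=\goal$. Then $m=\Oh(N)$, the only fact is $g_0(0)$, and each $g_i$ has exactly two rules
\[
\bigwedge_{(j,a)\in E_{i,r}}g_j(t+a)\Rightarrow g_i(t)\qquad(r=1,2),
\]
with $1\le|E_{i,r}|\le2$. If the original program accepts, all atoms are derived. Otherwise no atom of $\goal$ is derived.

Put $n=mT$ and give $g_i(t)$ the code $mt+i\in\Z_n$. Its premise $(j,a)$ has the code obtained by adding $ma+j-i$. Congruences below are modulo $m$. The positions $u\equiv m-1$ code no atom, and we call them \emph{spare}.

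\paragraph{The network.}
The variables are $V,X,Y,Z$. The relevant values of the last three are grouped in \emph{blocks}, each a copy of $\Z_n$. The blocks of $X$ are $P,Q,R$. Those of $Y$ and of $Z$ are $P,Q,F_0,\dots,F_{m-2}$. Number the blocks of each variable from $0$, putting $P$ first in $Y$ and $Q$ first in $Z$.

Let $q=m+1$ and $d=2nq^3$. Block number $b$ starts at $2nb$ in $X$, at $2nqb$ in $Y$, and at $2nq^2b$ in $Z$. For $0\le u<n$, write $X.P(u)$ for the start of block $P$ of $X$ plus $u$, and similarly for the other blocks. The domains are
\[
I_V=[1,n-1],\qquad I_X=[0,d-1],\qquad I_Y=I_Z=[m-1,d-1].
\]

The constraints on $X-V$, $Y-V$ and $Z-V$ list the starts of the blocks of $X$, $Y$ and $Z$, respectively. So the value $u$ of $V$ supports exactly the block values at position $u$, and values outside the blocks have no support in $V$.

Between two of $X,Y,Z$ we can \emph{link} a block $B$ to a block $B'$ with any shift $0\le s<n$, written $B(u)\sim B'(u+s)$. To do so, list $\Delta+s$ and $\Delta+s-n$, where $\Delta$ is the difference of the two starts. For a fixed pair of variables, distinct pairs of blocks give distinct multiples $\Delta$ of $2n$. Every integer has a unique expression as a multiple of $2n$ plus a number in $[-n,n-1]$. Hence, among block values, the two listed differences allow exactly the pairs $B(u),B'(u+s\bmod n)$.

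The remaining three constraints consist of the following links, for all $0\le s<m$ and $0\le i\le m-2$. Between $X$ and $Y$:
\[
\begin{array}{ll}
X.P(u)\sim Y.P(u+m+1),\quad & X.R(u)\sim Y.Q(u+s),\\
X.Q(u)\sim Y.Q(u+m+1), & X.R(u+ma+j-i)\sim Y.F_i(u)\text{ for }(j,a)\in E_{i,1}.
\end{array}
\]
Between $X$ and $Z$:
\[
\begin{array}{ll}
X.P(u)\sim Z.P(u+1),\quad & X.R(u)\sim Z.P(u+s),\\
X.Q(u)\sim Z.Q(u+1), & X.R(u+ma+j-i)\sim Z.F_i(u)\text{ for }(j,a)\in E_{i,2}.
\end{array}
\]
Between $Y$ and $Z$:
\[
\begin{array}{ll}
Y.P(u)\sim Z.P(u),\quad & Y.P(u+m-1-i)\sim Z.F_i(u),\\
Y.Q(u)\sim Z.Q(u), & Y.F_i(u)\sim Z.Q(u+m-1-i).
\end{array}
\]
The size and the construction time are $\Oh(m)$, and $d=\Oh(m^4T)$.

\paragraph{If the program accepts.}
Fix an arc consistent family $D$ and call its values \emph{alive}. In each of the following chains, every value has the next one as its only support in the relevant variable:
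\begin{align}
&Y.P(u)\to X.P(u-m-1)\to Z.P(u-m)\to Y.P(u-m),\label{eq:p}\\
&Z.Q(u)\to X.Q(u-1)\to Y.Q(u+m)\to Z.Q(u+m).\label{eq:q}
\end{align}
The alive positions of $Y.P$ and of $Z.Q$ are therefore unions of residue classes modulo $m$. The domains exclude the positions $0,\dots,m-2$ of these two blocks, so only spare positions are alive in them. By the last arrows, the same holds for $Z.P$ and $Y.Q$. The links between $Y$ and $Z$ now show that $Y.F_i(u)$ and $Z.F_i(u)$ can be alive only if $u\equiv i$.

Suppose that $u\in D_V$ codes an atom of $g_i$. Its alive support in $Y$ must be $Y.F_i(u)$. That value needs an alive support $X.R(u')$, where $u'$ codes a premise of the first rule for the atom, and then $u'\in D_V$. The same argument with $Z$ applies to the second rule. So the atoms whose codes are outside $D_V$ are closed under the rules. They include $g_0(0)$, since $0\notin I_V$, and hence they include all atoms.

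Any $u\in D_V$ is thus spare, and $Y.P(u)$ or $Y.Q(u)$ is alive. Following (\ref{eq:p}) or (\ref{eq:q}) from there leads to an alive value of $X$ at a position congruent to $m-2$. That position belongs to $D_V$ and codes an atom, which is impossible. Hence $D_V$ is empty.

\paragraph{If the program does not accept.}
Let $D_V$ consist of the spare positions and the codes of the atoms that are not derived. It omits $0$ and contains every $u\equiv m-2$. In $X$, keep $P(u)$ and $Q(u)$ for $u\equiv m-2$, and keep $R(u)$ for $u\in D_V$. In $Y$ and $Z$, keep $P(u)$ and $Q(u)$ for spare $u$, and keep $F_i(u)$ for $u\in D_V$ with $u\equiv i$. These sets are non-empty and lie in the domains.

In each of $X,Y,Z$, the positions of the kept values make up exactly $D_V$, so the three constraints on $V$ are arc consistent. In the other three constraints, the kept values of $P$ and $Q$ are supported in the blocks of the same name. A value $X.R(u)$ is supported by $Y.Q(u+s)$ and by $Z.P(u+s)$, with $s$ chosen to make $u+s$ spare. A kept value $F_i(u)$ is supported between $Y$ and $Z$ at the spare position $u+m-1-i$. It is supported in $X.R$ because each rule for an underived atom has an underived premise. So the network survives.\qed

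\section{Proof of Propositions \ref{prop:two} and \ref{prop:four}}
\label{app:bounds}

Take $c=4c_1+1$. Let $K\geq1$ be an integer bounding the constants hidden in Lemmas \ref{lem:two} and \ref{lem:four}. Composing either reduction with an algorithm for survival gives an algorithm for ring programs. Its word size is still logarithmic, since the size and horizon of the network are polynomial in those of the program. In both cases, let $\tau$ be the worst-case time of the given algorithm on the networks named in the proposition.

For Proposition \ref{prop:two}, put $L=\log(ed)$ and $N=\lfloor e/K\rfloor$, and let $T$ be the largest power of two with $30T\le d$. For large $ed$ we have $NT=\Omega(ed)$ and $\min(N,T)\ge L^{c_1}\ge\log^{c_1}(NT)$. By Lemma \ref{lem:two}, ring programs of size at most $N$ and modulus $T$ are decided in time $\Oh(e+\tau)$. Proposition \ref{prop:ring} gives
\[
e+\tau=\Omega(ed/L^{c_1}).
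\]
Since $e\le ed/L^c$ and $c>c_1$, it follows that $\tau\ge ed/L^c$ for large $ed$.

For Proposition \ref{prop:four}, put $L=\log d$ and $N=\lceil L^{c_1}\rceil$, and let $T$ be the largest power of two with $KN^4T\le d$. Then $T=\Omega(d/L^{4c_1})$ and $\log(NT)\le L$. For large $d$, the hypotheses of Proposition \ref{prop:ring} hold and $KN\le L^c$. By Lemma \ref{lem:four},
\[
N+\tau=\Omega(NT/L^{c_1})=\Omega(d/L^{4c_1}),
\]
so $\tau\ge d/L^c$ for large $d$.\qed

\section{Proof of Proposition \ref{prop:classes}}
\label{app:classes}

(a) Membership follows from Proposition \ref{prop:upper}. For hardness, take a language in EXPTIME. For a suitable polynomial $p$, it is decided by a RAM that has word size $w=p(|x|)$, receives an encoding of its input $x$ in a register, and halts within $2^w/(8w)$ steps. Apply Lemma \ref{lem:sim} with $\ell=w$ to the RAM giving the opposite answers, and then apply Lemma \ref{lem:two} or Lemma \ref{lem:four}. All numbers have $\Oh(w)$ bits, so the reduction takes polynomial time. The network survives exactly when $x$ belongs to the language.

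(b) There are at most six constraints, so a network of size $N$ has at most $N^6$ ways to select one difference from each list. Each selection gives equations $Y-X=a$. In each connected component, express all variables in terms of one, check that the equations agree, and intersect the translated interval domains. This takes polynomial time.

(c) If the constraint graph has no cycle, it is a path with at most two edges. Then survival is equivalent to satisfiability: choose a value of a variable that occurs in every constraint, together with its supports. This case follows from (b).

Otherwise the graph is a triangle on $X,Y,Z$. Draw an arc from $x\in I_X$ to $x'\in I_X$ if there are $y\in I_Y$ and $z\in I_Z$ such that $(x,y)$, $(y,z)$ and $(z,x')$ are allowed by the respective constraints. Following supports in a surviving family gives an infinite walk in this finite digraph, and hence a cycle. Conversely, the values on a cycle, together with their witnesses $y$ and $z$, form an arc consistent family of non-empty sets. A cycle can be guessed one arc at a time in polynomial space, so Savitch's theorem places the problem in PSPACE.\qed

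\end{document}
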